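# Following the Flattened Leader to the Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study prediction with log loss relative to a $k$-parameter exponential family, using strategies that make one convex fit per round and correct it by an explicit formula.

Kotłowski, Grünwald and De Rooij (2010) showed that the flattened maximum likelihood (ML) strategy has regret $(k/2)\log n+O(1)$ if the outcomes are bounded and the ML estimates stay in a compact subset of the parameter space. The later guarantee for sequential normalized maximum likelihood (SNML) retains the second condition. We show that both strategies need it. Already for $k=2$, flattened ML can have regret $n^{1-\varepsilon}$, and SNML can have an arbitrarily large coefficient of $\log n$.

We then remove the condition. For every exponential family on a finite outcome space, a flattened *discounted* leader has regret at most $(k/2)\log n+O(1)$ uniformly over *all* sequences. Changing finitely many of its predictions brings it within any $\varepsilon>0$ of the exact minimax regret. For general bounded outcomes, a flattened regularized leader satisfies an explicit $(k/2)\log(n+1)+O(1)$ bound against each member of the model, again on all sequences.

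## 1 Introduction

A forecaster receives outcomes $x_1,x_2,\ldots$ from a set $\mathcal X$. Having seen $x^n=x_1,\ldots,x_n$, it announces a distribution $P(\cdot\mid x^n)$ and is charged $-\log P(x_{n+1}\mid x^n)$. Its *regret* is the amount by which its total charge exceeds that of the best distribution in a model $\mathcal M$, chosen in hindsight. Since total log loss is a codelength, strategies with small regret are universal codes, and they are the basis of Minimum Description Length inference (Grünwald, 2007).

For a $k$-parameter exponential family the benchmark is $(k/2)\log n+O(1)$. The classical ways to reach it integrate over the parameters (Bayes) or sum over future data (normalized maximum likelihood). Following the leader, that is, predicting with the current ML estimate, requires only one convex fit. However, it misses the benchmark (Grünwald & de Rooij, 2005), as do essentially all strategies that predict inside the model (Grünwald & Kotłowski, 2010).

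Two general repairs are known. Kotłowski, Grünwald and De Rooij (2010, Theorem 11) multiply the leader by a quadratic factor. This *flattened ML* strategy reaches the benchmark on bounded sequences whose ML estimates stay in a fixed compact set from a fixed time on. Kotłowski and Grünwald (2011) obtain the same rate for SNML, which refits the model for every candidate outcome, without assuming boundedness. Both results restrict the whole trajectory of the estimates. They do not cover, for example, a contingency table in which some margin remains nearly empty. Section 4 shows that the strategies themselves fail without this restriction.

Here we give flattened leaders that need no condition on the trajectory.

* For finite $\mathcal X$, Theorem 9 gives regret at most $(k/2)\log n+C$ for every $n$ and every $x^n$, with an explicit $C$ depending only on $\mathcal X$. This covers all log-linear models, and the ML estimate may lie on the boundary.
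* For bounded $\mathcal X$ of diameter at most $D$, Theorem 12 bounds the excess loss over the distribution with natural parameter $\eta$ by $\frac k2\log(n+1)+\frac{k+1}2D^2\|\eta-\eta_0\|^2$, where $\eta_0$ is the starting point. This extends to bounded sequences in any exponential family, provided the bound is known.
* For finite $\mathcal X$, Theorem 15 also optimizes the constant term: a horizon-independent strategy is within $\varepsilon$ of the minimax regret for all large $n$.

**Related Work** Bounds for all sequences are known in special models. For multinomials they are achieved by the estimator of Krichevsky and Trofimov (1981), and for the Bernoulli model by SNML (Takimoto & Warmuth, 2000); see also (Azoury & Warmuth, 2001). Among Bayesian strategies, modified Jeffreys mixtures are asymptotically minimax on the whole parameter space for multinomials (Xie & Barron, 2000). Takeuchi and Barron (2024) treat the boundary of one-dimensional exponential families, and compact subsets in any dimension. A bound of the form of Theorem 12 is familiar for Gaussian-prior mixtures (Kakade & Ng, 2005). Our contribution is to obtain sharp rates on all sequences with a single fit and no integration over parameters. Efficient improper methods for logistic regression (Jézéquel et al., 2020; Agarwal et al., 2021) also handle covariates, which we do not, but their coefficient of $\log n$ grows with the norm of the comparator.

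Several ingredients are borrowed. The flattening formula is that of (Grünwald & Kotłowski, 2010; Kotłowski et al., 2010). Adding half a leverage to a count also occurs in bias reduction (Firth, 1993), and discounting counts is standard in language modeling (Ney et al., 1994). Our potential is a maximized likelihood with a luckiness term (Grünwald, 2007), and like the priors of Xie and Barron it favors the boundary. Regularized versions of SNML are studied in the batch setting by Mourtada and Gaïffas (2022).

Section 2 fixes notation and recalls the earlier guarantees. Section 3 proves the main theorem, and Section 4 gives the two counterexamples. Section 5 treats general bounded outcomes, Section 6 treats the minimax constant, and Section 7 concludes.

## 2 Notation and Definitions

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. We identify an outcome with its sufficient statistic, so that $\mathcal X\subseteq\mathbb R^k$ with $k\ge1$. Integrals over a countable $\mathcal X$ are sums.

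**Definition 1 (Exponential family)** *Given $h:\mathcal X\to(0,\infty)$, let $\mathrm Z(\eta)=\int e^{\eta^Tx}h(x)\,dx$. The model $\mathcal M$ consists of the densities $P_\eta(x)=e^{\eta^Tx}h(x)/\mathrm Z(\eta)$ with $\mathrm Z(\eta)<\infty$.*

We assume that the family is regular and minimal. Then $\eta\mapsto E_{P_\eta}[X]$ is a diffeomorphism onto an open set $\Theta_{\rm mean}$ (Barndorff-Nielsen, 1978), and we write $P_\mu$ for the member with mean $\mu$. The ML estimate of the mean is $\hat\mu_n=n^{-1}\sum_ix_i$.

**Definition 2 (Regret)** *Let $\hat P(x^n)=\sup_{P\in\mathcal M}\prod_iP(x_i)$. A strategy with joint distribution $P(x^n)=\prod_iP(x_i\mid x^{i-1})$ has regret*
$$\mathcal R(P,x^n)=\log\hat P(x^n)-\log P(x^n).$$

The minimax regret at horizon $n$ is $\log S_n$, where $S_n=\int\hat P(x^n)\,dx^n$ (Shtarkov, 1987). It satisfies
$$\log S_n\ge\tfrac k2\log n-O(1),\tag{1}$$
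because this already holds for a compact set of parameters with nonempty interior (Rissanen, 1996; Grünwald, 2007).

**Definition 3 (Flattened ML and SNML)** *For $t>0$ and a distribution $Q$ with mean $\mu_Q$ and invertible covariance $\Sigma_Q$, let*
$$\mathrm{Flat}_t[Q](x)=Q(x)\,\frac{t+\frac12(x-\mu_Q)^T\Sigma_Q^{-1}(x-\mu_Q)}{t+\frac k2}.$$
*Given $n_0>0$ and $x_0\in\Theta_{\rm mean}$, put $\hat\mu_n^\circ=(n_0x_0+\sum_ix_i)/(n_0+n)$. Then*
$$P_{\rm FML}(\cdot\mid x^n)=\mathrm{Flat}_{n+n_0}[P_{\hat\mu_n^\circ}],\qquad P_{\rm SNML}(x\mid x^n)=\frac{\hat P(x^nx)}{\int\hat P(x^ny)\,dy}.$$

We recall the earlier guarantees for comparison. Our proofs do not use them.

**Theorem 4 (Kotłowski et al., 2010; Kotłowski & Grünwald, 2011)** *Let $\Theta_0\subset\Theta_{\rm mean}$ be compact with nonempty interior, and suppose that $\hat\mu_n\in\Theta_0$ for all $n\ge n_1$. If $x_0\in\Theta_0$ and all $\|x_i\|\le B$, then $\mathcal R(P_{\rm FML},x^n)=\frac k2\log n+O(1)$, with a constant depending on $B$, $\Theta_0$ and $n_1$. SNML, started after an initial segment if necessary, satisfies an upper bound of the same form without the boundedness assumption.*

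## 3 The Discounted Flattened Leader Achieves Optimal Regret on All Sequences

In this section $\mathcal X$ is finite, $N=|\mathcal X|\ge2$ and $d=k+1$. Put
$$a_x=(1,x)\in\mathbb R^d,\qquad b_n=\sum_{i\le n}a_{x_i}.$$
By minimality, the $a_x$ span $\mathbb R^d$. Let $\mathcal C$ be the cone they generate, and let $|b|$ denote the first coordinate of $b\in\mathcal C$.

A *basis* is a set $\sigma$ of $d$ outcomes whose vectors are linearly independent. For each basis write $a_x=\sum_{z\in\sigma}\gamma^\sigma_z(x)a_z$, and let $L\ge1$ be any upper bound on all the $|\gamma_z^\sigma(x)|$. For integer outcomes of norm at most $B$, Cramer's rule and Hadamard's inequality allow $L=(1+B^2)^{d/2}$. Set
$$c=6(NL)^{3/2},\qquad f(m)=\frac{m^3}{m^2+c^2},\qquad\delta(m)=m-f(m),\qquad F(m)=\int_0^m\log f(u)\,du .$$

The idea is as follows. Flattening pays for the movement of the leader up to errors that are reciprocal in the fitted counts. Near the boundary some counts remain bounded, and the errors accumulate. We therefore reduce each fitted count $m$ to $f(m)$. The discount $\delta(m)$, about $c^2/m$ for large $m$, supplies a reserve that covers the errors. Its total price is bounded because $\int_0^\infty\log(u/f(u))\,du=\pi c$.

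**Definition 5 (Discounted fit)** *For $b\in\mathcal C$ let*
$$\Psi(b)=\min\Big\{\sum_z\big(F(m_z)-m_z\log h(z)\big)\ :\ m\in[0,\infty)^{\mathcal X},\ \sum_zm_za_z=b\Big\}.\tag{2}$$
*With $m=m(b)$ the minimizer, put*
$$\rho=\frac1N\sum_z\delta(m_z),\qquad q_z=f(m_z)+\rho .$$

The feasible set is compact and the objective is continuous and strictly convex, so $m(b)$ exists and is unique. With $f(m)=m$, problem (2) would give the usual ML fitted counts. For $b\ne0$ we have $q_z\ge\rho>0$ and $\sum_zq_z=|b|$.

**Definition 6 (Discounted flattened leader)** *The strategy $P_{\rm DFL}$ predicts $x_1$ uniformly. For $n\ge1$ it predicts with*
$$P_{\rm DFL}(\cdot\mid x^n)=\mathrm{Flat}_{n+1/2}\big[q(b_n)/n\big].$$

A round requires one convex program, whose size does not depend on $n$, and one matrix inversion. To rewrite the prediction, define for positive weights $w=(w_z)_{z\in\mathcal X}$
$$H(w)=\sum_zw_za_za_z^T,\qquad\Pi_{zx}(w)=w_za_z^TH(w)^{-1}a_x,\qquad\tau_x(w)=\Pi_{xx}(w).$$
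The numbers $\tau_x(w)$ are the *leverages*.

**Lemma 7** *For $n\ge1$ and $q=q(b_n)$,*
$$P_{\rm DFL}(x\mid x^n)=\frac{q_x+\frac12\tau_x(q)}{n+\frac d2},$$
*and this is a probability distribution.*

**Proof:** Let $Q=q/n$. The invertible linear map $(1,x)\mapsto(1,x-\mu_Q)$ preserves leverages and turns $H(q)$ into $n\,\mathrm{diag}(1,\Sigma_Q)$. Hence
$$\tau_x(q)=Q(x)\big(1+(x-\mu_Q)^T\Sigma_Q^{-1}(x-\mu_Q)\big),\tag{3}$$
which gives the formula. The terms are positive, and they sum to one because $\sum_x\tau_x=\mathrm{Tr}(H^{-1}H)=d$. ■

The regret analysis rests on three propositions. The first is a form of a classical bound on weighted projections (Dikin, 1974; Ben-Tal & Teboulle, 1990), and we include its proof.

**Proposition 1** *For all positive $w,w'$ and all $x,z\in\mathcal X$:*

(a) *$0\le\tau_x(w)\le1$ and $|\Pi_{zx}(w)|\le L$.*

(b) *$\sum_{x:\,a_x\notin\Lambda}\tau_x(w)\ge1$ for every proper subspace $\Lambda\subset\mathbb R^d$.*

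(c) *$|\tau_x(w)-\tau_x(w')|\le L^2\|w-w'\|_1/\min(w_x,w'_x)$.*

(d) *If $\ell^Ta_x=1$, then $\tau_x(w)\ge w_x/\sum_zw_z(\ell^Ta_z)^2$.*

**Proof:** Let $A$ have columns $a_y$, $y\in\mathcal X$. By the Cauchy–Binet formula, the numbers $p_\sigma=\det(A_\sigma)^2\prod_{y\in\sigma}w_y/\det H(w)$ form a probability distribution on bases. Let $A'$ be $A$ with column $a_z$ replaced by $a_z+a_x$. Evaluate the determinant of $A'\,\mathrm{diag}(w)A^T=H(w)+w_za_xa_z^T$ by the rank-one update formula and by Cauchy–Binet. Comparing the results gives
$$\Pi_{zx}(w)=\sum_{\sigma\ni z}p_\sigma\gamma_z^\sigma(x),\qquad\text{and in particular}\qquad\tau_x(w)=\sum_{\sigma\ni x}p_\sigma .$$
This proves (a). It also proves (b), since no basis lies within $\Lambda$.

For (c), differentiation gives $\partial\tau_x/\partial w_z=(\mathbf 1_{z=x}\tau_x-\Pi_{xz}^2)/w_x$, which is at most $L^2/w_x$ in absolute value. Integrate along the segment from $w$ to $w'$. Part (d) is the Cauchy–Schwarz inequality $1\le(\ell^TH\ell)(a_x^TH^{-1}a_x)$. ■

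For $m>0$ write $\kappa(m)=f(m)/f'(m)$ and $y(m)=m^2/(m^2+c^2)$. Direct calculation gives
$$\delta=m(1-y),\qquad f'=y(3-2y),\qquad\kappa=\frac m{3-2y},\qquad\kappa'=\frac1{3-2y}+\frac{4y(1-y)}{(3-2y)^2}.$$
It follows that $\delta(m)/m$ is decreasing and that
$$f'\le\min\Big(\frac98,\,1+\frac\delta m\Big),\quad\delta\ge\frac12\min\Big(m,\frac{c^2}m\Big),\quad\kappa\ge\frac m3,\quad|\kappa-f|\le\delta,\quad0<\kappa'\le2.\tag{4}$$
For the fourth inequality, note that $f=m-\delta$ and $m-\kappa=2\delta/(3-2y)\in[0,2\delta]$.

**Proposition 2** (a) *The function $\Psi$ is convex. For $b\in\mathcal C$, the points $b^\varepsilon=b+\varepsilon\sum_za_z$ with $\varepsilon>0$ are interior to $\mathcal C$, and $\Psi(b^\varepsilon)\to\Psi(b)$ and $m(b^\varepsilon)\to m(b)$ as $\varepsilon\downarrow0$.*

(b) *On the interior of $\mathcal C$, the function $m(b)$ is smooth and positive, and $f(m_z)=h(z)e^{\theta^Ta_z}$ with $\theta=\nabla\Psi(b)$. Along the line $b+sa_x$, writing $\kappa=(\kappa(m_z))_z$, we have*
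$$\frac d{ds}\log f(m_z)=a_z^TH(\kappa)^{-1}a_x,\qquad\frac{dm_z}{ds}=\Pi_{zx}(\kappa).\tag{5}$$

**Proof:** (a) Convexity follows by taking convex combinations of feasible vectors. The point $b^\varepsilon$ is interior because the $a_z$ span $\mathbb R^d$. Since $m(b)+\varepsilon\mathbf 1$ is feasible for $b^\varepsilon$, we have $\limsup\Psi(b^\varepsilon)\le\Psi(b)$. The vectors $m(b^\varepsilon)$ are bounded, and each of their limit points is feasible for $b$ with objective at most $\Psi(b)$. By uniqueness it equals $m(b)$, which gives both limits.

(b) An interior $b$ has a strictly positive feasible vector, and $F'(0+)=-\infty$. The minimizer is therefore strictly positive. It is characterized by feasibility together with the Lagrange conditions $f(m_z)=h(z)e^{\theta^Ta_z}$ for some $\theta\in\mathbb R^d$. The map
$$\theta\mapsto\sum_zf^{-1}\big(h(z)e^{\theta^Ta_z}\big)a_z$$
has the invertible Jacobian $H(\kappa)$. By the inverse function theorem, $\theta$ is smooth in $b$ and $d\theta=H(\kappa)^{-1}db$, which gives (5). Finally, $d\Psi=\sum_z\theta^Ta_z\,dm_z=\theta^Tdb$. ■

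We now introduce the potential $U$ and a normalizing sequence:
$$U(x^n)=\frac{\Gamma(d/2)}{\Gamma(n+d/2)}\,e^{\Psi(b_n)}\prod_{i\le n}h(x_i),\qquad C_n=e^{\pi cN}\Big(\frac en\Big)^n\frac{\Gamma(n+d/2)}{\Gamma(d/2)}.$$

**Proposition 3** *For all $n\ge1$ and all $x^n$, $\hat P(x^n)\le C_nU(x^n)$. If $b_n$ is interior to $\mathcal C$, then with $m=m(b_n)$,*
$$\hat P(x^n)\ge C_nU(x^n)\exp\Big(-2c^2\sum_z\frac1{m_z}\Big).$$

**Proof:** Let $g(m)=\int_m^\infty\log(1+c^2/u^2)\,du$. Then $g(0)=\pi c$ and $0\le g(m)\le c^2/m$, and
$$F(m)=m\log m-m-\pi c+g(m).$$
For $P\in\mathcal M$, the quantity $\log(P(z)/h(z))$ is linear in $a_z$. Since $\sum_zm_za_z=b_n$,
$$\log P(x^n)=\sum_i\log h(x_i)+\sum_zm_z\log\frac{P(z)}{h(z)}.$$
Using $\sum_zm_z=n$, we obtain
$$\log\frac{C_nU(x^n)}{P(x^n)}=\sum_zm_z\log\frac{m_z}{nP(z)}+\sum_zg(m_z).$$
The first sum is $n$ times a Kullback–Leibler divergence, so the right side is nonnegative. This proves the first claim.

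If $b_n$ is interior, take $P(z)=f(m_z)/\sum_yf(m_y)$, which belongs to $\mathcal M$ by Proposition 2(b). Then $nP(z)\ge f(m_z)$, so each term of the first sum is at most $m_z\log(1+c^2/m_z^2)\le c^2/m_z$. ■

The central step is that the reserve $\rho$ covers the error of flattening in every state.

**Lemma 8** *For every $b\in\mathcal C\setminus\{0\}$ and $x\in\mathcal X$, with $q=q(b)$,*
$$V_x(b):=h(x)e^{\Psi(b+a_x)-\Psi(b)}\le q_x+\tfrac12\tau_x(q).$$
*In particular, $\sum_xV_x(b)\le|b|+d/2$.*

**Proof:** By Proposition 2(a), and continuity of the leverages at the positive vector $q$, we may assume that $b$ is interior. For $s\in[0,1]$ write $m(s)=m(b+sa_x)$ and $\kappa_z(s)=\kappa(m_z(s))$, and let $m=m(0)$. Proposition 2(b) and Jensen's inequality give
$$V_x(b)=\exp\int_0^1\log f(m_x(s))\,ds\le\int_0^1f(m_x(s))\,ds.\tag{6}$$
By (5) and Proposition 1(a),
$$m_x'(s)=\tau_x(\kappa(s))\in[0,1],\qquad|m_z'(s)|\le L\quad\text{for all }z.\tag{7}$$

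If $\rho\ge1$, then (4), (6) and (7) give $V_x(b)\le f(m_x)+9/16\le q_x$. Assume from now on that $\rho<1$. Call $z$ *heavy* if $m_z\ge c$ and *light* otherwise. Since $\delta(m_z)\le N\rho$ and $c^2=36N^3L^3$, the lower bound on $\delta$ in (4) yields
$$z\text{ heavy:}\qquad\frac1{m_z}\le\frac{2N\rho}{c^2},\qquad m_z\ge18N^2L^3;\tag{8}$$
$$z\text{ light:}\qquad m_z\le2N\rho,\qquad f(m_z)\le\frac{m_z^3}{c^2}\le\frac\rho4.\tag{9}$$
Let $\Lambda$ be the span of the vectors of the heavy outcomes. There are three cases.

*Case 1: $x$ is heavy.* By (4) and (7),
$$\|\kappa(s)-q\|_1\le\|\kappa(s)-\kappa(0)\|_1+\sum_z|\kappa(m_z)-f(m_z)|+N\rho\le2NL+2N\rho\le4NL.$$
Also $\kappa_x(s)\ge m_x/3$ and $q_x\ge f(m_x)\ge m_x/2$. Proposition 1(c) therefore gives
$$\tau_x(\kappa(s))\le\tau_x(q)+12NL^3/m_x.$$
Since $m_x(s)\ge m_x$, we have $f'(m_x(s))\le1+\delta(m_x)/m_x\le1+N/m_x$. As leverages are at most one,
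$$\frac d{ds}f(m_x(s))\le\tau_x(q)+\frac{13NL^3}{m_x}.$$
Inserting this in (6) and using (8),
$$V_x(b)\le f(m_x)+\tfrac12\tau_x(q)+\frac{13N^2L^3}{c^2}\rho\le q_x+\tfrac12\tau_x(q).$$

*Case 2: $x$ is light and $a_x\in\Lambda$.* Choose heavy outcomes whose vectors form a basis of $\Lambda$, and extend them to a basis of $\mathbb R^d$ using other outcomes. Then $a_x=\sum_z\gamma_za_z$, where the sum is over heavy outcomes and $|\gamma_z|\le L$. For heavy $z$, (4), (7) and (8) give $\kappa_z(s)\ge(m_z-L)/3\ge5N^2L^3$. Hence by (5),
$$\frac d{ds}\log f(m_x(s))=\sum_z\gamma_z\frac{\Pi_{zx}(\kappa(s))}{\kappa_z(s)}\le\frac{NL^2}{5N^2L^3}<\log2 .$$
Now (6) and (9) give $V_x(b)\le2f(m_x)\le q_x$.

*Case 3: $a_x\notin\Lambda$.* Then $x$ is light. Choose a basis $\sigma$ that contains $x$ and heavy outcomes spanning $\Lambda$, and define $\ell$ by $\ell^Ta_z=\gamma_x^\sigma(z)$. This functional equals one at $a_x$, vanishes on $\Lambda$, and is at most $L$ in absolute value at every $a_z$. By (9), every light $z$ has $\rho\le q_z\le2\rho$. Proposition 1(d) thus gives $\tau_x(q)\ge1/(2NL^2)$. On the other hand, (6), (7) and (9) give
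$$V_x(b)\le f(m_x+1)\le\frac{4(m_x^3+1)}{c^2}\le\rho+\frac1{4NL^2}\le q_x+\tfrac12\tau_x(q).$$
This completes the last case. ■

**Theorem 9** *Let $\mathcal M$ be any $k$-dimensional exponential family on $N$ outcomes. For every $n\ge1$ and every $x^n\in\mathcal X^n$,*
$$\mathcal R(P_{\rm DFL},x^n)\le\frac k2\log n+20\,N^{5/2}L^{3/2}.$$
*Consequently $\max_{x^n}\mathcal R(P_{\rm DFL},x^n)=\frac k2\log n+O(1)$.*

**Proof:** Taking $m$ to be a unit mass at $x_1$ in (2) shows that
$$U(x_1)\le e^{F(1)}\le f(1)\le c^{-2}\le1/N=P_{\rm DFL}(x_1).$$
For $n\ge1$, Lemmas 7 and 8 give
$$\frac{U(x^{n+1})}{U(x^n)}=\frac{V_{x_{n+1}}(b_n)}{n+d/2}\le P_{\rm DFL}(x_{n+1}\mid x^n).\tag{10}$$
Thus $U(x^n)\le P_{\rm DFL}(x^n)$, and by Proposition 3 the regret is at most $\log C_n$. Now
$$\frac{\Gamma(n+d/2)}{\Gamma(d/2)}=n!\prod_{i=1}^n\Big(1+\frac{k-1}{2i}\Big)\le n!\,(en)^{(k-1)/2},\qquad n!\le e\sqrt n\,(n/e)^n.$$
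Therefore $\log C_n\le\frac k2\log n+\pi cN+\frac{k+1}2$. The bound follows from the value of $c$ and from $k+1\le N$. The last assertion follows from (1). ■

## 4 Examples: Flattened ML and SNML near the Boundary

Neither strategy of Definition 3 satisfies Theorem 9. Both fail even when the *final* estimate lies in a fixed compact set, so they do not satisfy the bound of Section 5 either.

**Proposition 4** *Let $r\ge3$ be an integer and $h\equiv1$, and let $\mathcal X$ consist of*
$$o=(0,0),\qquad u=(r,0),\qquad v=(0,r),\qquad z=(1,1).$$
*For every $n_0>0$, $x_0\in\Theta_{\rm mean}$ and $0<\gamma<1-2/r$, there are sequences of lengths $n\to\infty$ whose final estimates $\hat\mu_n$ converge to a point of $\Theta_{\rm mean}$ and for which $\mathcal R(P_{\rm FML},x^n)=\Omega(n^\gamma)$.*

**Proof:** At time $n$ write $t=n+n_0$, $\lambda_x=tP_{\hat\mu_n^\circ}(x)$ and $(s_1,s_2)=t\hat\mu_n^\circ$. The mean equations and the form of the model give
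$$r\lambda_u+\lambda_z=s_1,\qquad r\lambda_v+\lambda_z=s_2,\qquad\lambda_u\lambda_v\lambda_o^{r-2}=\lambda_z^r.\tag{11}$$
Identity (3), applied to $\lambda$, gives
$$P_{\rm FML}(x\mid x^n)\le\big(\lambda_x+\tfrac12\tau_x(\lambda)\big)/t.\tag{12}$$
Define
$$M_n=\max_\eta\big\{n_0(\eta^Tx_0-\log\mathrm Z(\eta))+\log P_\eta(x^n)\big\},\qquad R'_n=M_n-\log P_{\rm FML}(x^n).$$
Since $\eta^Tx_0\le\log\mathrm Z(\eta)$, the regret is at least $R'_n$. The maximum is attained at the distribution $P_{\hat\mu_n^\circ}$. Appending any block of outcomes therefore adds to $M_n$ at least the log probability of the block under that distribution.

We build the sequence in three stages and let $T\to\infty$.

*Stage 1.* Take $T$ copies of $o$ and $\lceil\log T\rceil$ copies of $z$. Then take a fixed number of copies of $u$, enough to make $\omega=(s_1-s_2)/r$ positive. The number $\omega$ does not depend on $T$. Trying $\eta=-(\log T,\log T)$ and using $P_{\rm FML}\le1$ shows that $R'_n\ge-O(\log^2T)$ at the end of this stage.

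*Stage 2.* Take $\lfloor T^\gamma\rfloor$ copies of the pair $u,v$. Let $\lambda$ denote the fit before a pair and $\lambda'$ the fit after its first outcome. All limits below are uniform over the pairs.

Throughout this stage $s_1,s_2=O(T^\gamma)$ and $s_2\ge\log T$. Hence $\lambda_o\sim\lambda'_o\sim T$, and by (11) both $\lambda_u\lambda_v$ and $\lambda'_u\lambda'_v$ are $O(T^{r\gamma+2-r})=o(1)$. Since $\lambda_u-\lambda_v=\omega$ and $\lambda'_u-\lambda'_v=\omega+1$,
$$\lambda_u\to\omega,\qquad\lambda'_u\to\omega+1,\qquad\lambda_v,\lambda'_v\to0.$$
The outcome $u$ leaves $s_2$ unchanged, so $\lambda'_z\sim\lambda_z\to\infty$. Thus (11) gives $\lambda'_u\lambda'_v\sim\lambda_u\lambda_v$.

We have $a_v=ra_z-a_u-(r-2)a_o$. Dropping the term of $v$ from $H(\lambda')$ therefore yields
$$\frac{\tau_v(\lambda')}{\lambda'_v}\le\frac1{\lambda'_u}+\frac{r^2}{\lambda'_z}+\frac{(r-2)^2}{\lambda'_o}=\frac1{\omega+1}+o(1).$$
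By (12) and $\tau_u\le1$, the FML probability of the pair, divided by $\lambda_u\lambda_v/t^2$, is at most
$$\frac{\omega+\frac12}{\omega+1}\Big(1+\frac1{2(\omega+1)}\Big)+o(1)=1-\frac1{4(\omega+1)^2}+o(1).$$
Each pair therefore raises $R'_n$ by at least a positive constant, for a total of $\Omega(T^\gamma)$.

*Stage 3.* Take $T$ copies of $u$ and then $T$ copies of $z$. By (12), an outcome $x$ lowers $R'_n$ by at most $1/(2\lambda_x)$. After $i$ of the copies of $u$, we have $\lambda_u\ge\omega+i$. After $i<T$ of the copies of $z$, we have $\lambda_u=\lambda_v+\omega+T$ and, for large $T$,
$$\lambda_o=t-\omega-T-2\lambda_v-\lambda_z\ge t-\omega-T-s_2\ge T/2.$$
The last equation of (11) then gives $\lambda_z\ge\min(T/2,\lambda_v)$. Together with $r\lambda_v+\lambda_z\ge i+1$, this implies $\lambda_z\ge(i+1)/(r+1)$. Hence this stage lowers $R'_n$ by only $O(\log T)$.

At the end $n\sim3T$, and $\hat\mu_n\to\frac13(r+1,1)$, which is interior to the convex hull of $\mathcal X$. ■

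**Proposition 5** *For every $K>0$ there is a two-dimensional exponential family on a finite set, and there are sequences of lengths $n\to\infty$ with a common final estimate in $\Theta_{\rm mean}$, such that $\mathcal R(P_{\rm SNML},x^n)\ge K\log n-O(1)$.*

**Proof:** Take the outcomes $o=(0,0)$ and $(1,j)$ for $0\le j\le J$, with $h(o)=1$ and $h(1,j)=\binom Jj$. A member of this family gives $o$ an arbitrary probability in $(0,1)$ and otherwise draws $j$ from a binomial distribution. Let
$$\zeta_J=\sum_j\sup_p\binom Jjp^j(1-p)^{J-j}.$$
By (1) for the Bernoulli model, we can choose $J$ with $\zeta_J\ge eK$.

The regret of SNML telescopes to $\sum_{i<n}\log Z_i$, where $Z_i=\sum_y\hat P(x^iy)/\hat P(x^i)\ge1$. After $i$ copies of $o$,
$$Z_i=1+\zeta_J\frac{i^i}{(i+1)^{i+1}}\ge1+\frac K{i+1}.$$
Every sequence that starts with $T$ copies of $o$ thus has regret at least $K\log T-O(1)$. Append $T$ copies each of $(1,0)$ and $(1,J)$. The final estimate is then the centroid of the triangle spanned by $\mathcal X$. ■

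## 5 All Sequences in the General Bounded Case

Theorem 9 cannot hold for every bounded outcome space. For $\mathcal X=[0,1]$ and $h\equiv1$, taking $\eta=-1/\hat\mu_n$ gives $\hat P(x^n)\ge(e\hat\mu_n)^{-n}$. This is not integrable at the origin, so $S_n=\infty$. In general, then, the bound must depend on the comparator. We show that it need not depend on the trajectory.

Let $\mathcal X$ have diameter at most $D$, so that $\mathrm Z(\eta)<\infty$ for all $\eta$. Fix $\eta_0\in\mathbb R^k$, let $\mathbf I$ be the identity matrix, and put $\alpha=(k+1)D^2$.

**Definition 10 (Regularized flattened leader)** *Let $\eta_n$ attain*
$$J_n=\max_\eta\big\{\log P_\eta(x^n)-\tfrac\alpha2\|\eta-\eta_0\|^2\big\},$$
*and let $\mu_n$ and $\Sigma_n$ be the mean and covariance of $P_{\eta_n}$. Put $G_n=(\alpha\mathbf I+n\Sigma_n)^{-1}$ and $\beta_n=D^2\|G_n\|$. For $n\ge0$, define*
$$P_{\rm RFL}(x\mid x^n)=P_{\eta_n}(x)\,\frac{2(1-\beta_n)+(x-\mu_n)^TG_n(x-\mu_n)}{2(1-\beta_n)+\mathrm{Tr}(\Sigma_nG_n)}.$$

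Since $0<\beta_n\le1/(k+1)$, this is a probability distribution. The next proof uses a bound on the third moment in terms of the second, as in self-concordant analysis (Bach, 2010).

**Lemma 11** *For all $n\ge0$ and all $x^{n+1}$,*
$$J_{n+1}-J_n\le\log P_{\rm RFL}(x_{n+1}\mid x^n)+\frac k{2(n+2)}.$$

**Proof:** Write $x=x_{n+1}$. Add $s\log P_\eta(x)$ to the objective defining $J_n$, and let $\eta(s)$ be the maximizer for $s\in[0,1]$. Denote the corresponding mean and covariance by $\mu(s)$ and $\Sigma(s)$. Define the following functions of $s$:
$$p=P_{\eta(s)}(x),\quad v=x-\mu,\quad H=\alpha\mathbf I+(n+s)\Sigma,\quad G=H^{-1},\quad\beta=D^2\|G\|,\quad\xi=v^TGv.$$
Since $\|v\|\le D$, we have $\xi\le\beta$. Differentiating the stationarity equation
$$\sum_{i\le n}x_i+sx-(n+s)\mu=\alpha(\eta-\eta_0)$$
gives $\eta'=Gv$. Hence $(\log p)'=\xi$ and $v'=-\Sigma Gv$. The derivative of the maximized objective is $\log p$.

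With the expectation taken under $P_{\eta(s)}$,
$$\Sigma'=E\big[(X-\mu)(X-\mu)^T\,\big((X-\mu)^TGv\big)\big]\succeq-\beta\Sigma .$$
It follows that $H'\succeq-\beta H$ and $G'=-GH'G\preceq\beta G$. Therefore
$$\xi'=-2v^TG\Sigma Gv+v^TG'v\le\beta\xi.$$
Let $Y(s)=\exp\int_0^s\beta$. These inequalities give $\beta(s)\le\beta_nY(s)$ and $\xi(s)\le\xi(0)Y(s)$. The first implies $(1/Y)'\ge-\beta_n$, so $Y(s)\le1/(1-s\beta_n)$. Integrating $(\log p)'=\xi$, we obtain
$$\frac{p(s)}{p(0)}\le\Big(\frac1{1-s\beta_n}\Big)^{\xi(0)/\beta_n}\le1+\frac{s\,\xi(0)}{1-\beta_n}.$$
The last step uses $u^a\le1+a(u-1)$ for $a\in[0,1]$. By Jensen's inequality,
$$e^{J_{n+1}-J_n}\le\int_0^1p(s)\,ds\le p(0)\Big(1+\frac{\xi(0)}{2(1-\beta_n)}\Big)=P_{\rm RFL}(x\mid x^n)\Big(1+\frac{\mathrm{Tr}(\Sigma_nG_n)}{2(1-\beta_n)}\Big).$$

It remains to bound the trace. First,
$$n\,\mathrm{Tr}(\Sigma_nG_n)=k-\alpha\,\mathrm{Tr}\,G_n\le k-(k+1)\beta_n.$$
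Second, $2\,\mathrm{Tr}\,\Sigma_n=E\|X-X'\|^2\le D^2$ for independent $X,X'\sim P_{\eta_n}$, so $2\,\mathrm{Tr}(\Sigma_nG_n)\le\beta_n$. Adding these gives $(n+2)\,\mathrm{Tr}(\Sigma_nG_n)\le k(1-\beta_n)$, and the lemma follows. ■

**Theorem 12** *Let $\mathcal X$ have diameter at most $D$. For every $n$, every $x^n\in\mathcal X^n$ and every $\eta\in\mathbb R^k$,*
$$\log\frac{P_\eta(x^n)}{P_{\rm RFL}(x^n)}\le\frac k2\log(n+1)+\frac{k+1}2D^2\|\eta-\eta_0\|^2 .$$
*If $\mathcal X$ is unbounded but a bound $\|x_i\|\le B$ is known, where the ball $\{\|x\|\le B\}$ has positive mass, the same inequality holds with $D=2B$ for every $P_\eta\in\mathcal M$ when the strategy is run on the family restricted to that ball.*

**Proof:** Sum Lemma 11 and use $J_0=0$, $\sum_{i=0}^{n-1}1/(i+2)\le\log(n+1)$, and $J_n\ge\log P_\eta(x^n)-\frac\alpha2\|\eta-\eta_0\|^2$.

For the second assertion, conditioning $P_\eta$ on the ball can only increase the likelihood of the data. The conditioned distributions belong to an exponential family with the same natural parameters. Lemma 11 applies to that family, since its proof does not use minimality. ■

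In particular, $\mathcal R(P_{\rm RFL},x^n)\le\frac k2\log n+O(1)$ whenever the final estimate $\hat\mu_n$ lies in a compact set $\Theta_0$. The time $n_1$ of Theorem 4 no longer appears.

## 6 Application: Approaching the Minimax Regret

Return to finite $\mathcal X$. The constant in Theorem 9 is far from optimal, and constants matter when codelengths are compared across models of equal dimension. We show that all but an arbitrarily small part of the excess can be removed by changing an initial segment of the predictions.

**Definition 13 (Initialized strategy)** *Let $A_j=\sum_{x^j}U(x^j)$. The strategy $P^{(j)}$ gives the first $j$ outcomes the joint distribution $U(x^j)/A_j$, and afterwards predicts as $P_{\rm DFL}$ does.*

Thus $P^{(j)}$ consists of a fixed finite table followed by one fit per round, and it does not use the horizon. By (10), $A_n$ is nonincreasing. Proposition 3 gives $A_n\ge S_n/C_n$. Since $C_n=O(n^{k/2})$, (1) shows that $A_\infty=\lim_nA_n$ is positive.

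**Lemma 14** *$S_n/C_n\to A_\infty$ as $n\to\infty$.*

**Proof:** Only the lower bound remains to be shown. Call $x^n$ *rich* if $b_n-a_z\in\mathcal C$ for every $z\in\mathcal X$. Extensions of rich sequences are rich. Averaging over $z$ gives $b_n-N^{-1}\sum_za_z\in\mathcal C$, so a rich sequence has $b_n$ in the interior of $\mathcal C$.

We first show that
$$r_j:=P_{\rm DFL}(x^j\text{ is not rich})\to0.$$
Let $\Lambda$ be a proper subspace spanned by some of the $a_x$. By Lemma 7 and Proposition 1(b), the conditional probability that $a_{x_{n+1}}\notin\Lambda$ is at least $1/(2n+d)$ after every history of length $n\ge1$. Since $\prod_{n\ge j}(1-1/(2n+d))=0$ for every $j\ge1$, this event almost surely occurs infinitely often. There are finitely many such subspaces, so almost surely the outcomes that occur infinitely often contain a basis. Once each member of a basis has occurred at least $L$ times, the sequence is rich. Hence $r_j\to0$.

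Now fix $j\ge2$. For $n\ge j$, let $\mathcal E_n$ be the set of $x^n$ whose prefix $x^j$ is rich. On $\mathcal E_n$ define
$$U_z(x^n)=\frac{\Gamma(d/2)}{\Gamma(n-1+d/2)}\,e^{\Psi(b_n-a_z)}\prod_{i\le n}h(x_i).$$
Lemma 8 at the point $b_n-a_z$, whose first coordinate is $n-1$, gives $\sum_xU_z(x^nx)\le U_z(x^n)$. Thus $\sum_{\mathcal E_n}U_z$ is bounded in $n$. By convexity of $\Psi$ and Proposition 2(b), with $m=m(b_n)$,
$$\frac{U_z(x^n)}{U(x^n)}\ge\Big(n-1+\frac d2\Big)e^{-\nabla\Psi(b_n)^Ta_z}\ge\frac{n\,h(z)}{f(m_z)}\ge\frac{n\,h(z)}{m_z}.$$
There is therefore a constant $K_j$, independent of $n$, such that
$$\sum_{x^n\in\mathcal E_n}U(x^n)\sum_z\frac1{m_z(b_n)}\le\frac{K_j}n.$$
Since $U\le P_{\rm DFL}$, the complement of $\mathcal E_n$ has $U$-mass at most $r_j$. The second part of Proposition 3, together with $e^{-u}\ge1-u$, now gives
$$\frac{S_n}{C_n}\ge A_n-r_j-\frac{2c^2K_j}n.$$
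Let $n\to\infty$ and then $j\to\infty$. ■

**Theorem 15** *For every exponential family on a finite outcome space there are numbers $\varepsilon_j\to0$ such that, for all $n\ge j$,*
$$\max_{x^n}\mathcal R(P^{(j)},x^n)\le\min_P\max_{x^n}\mathcal R(P,x^n)+\varepsilon_j .$$

**Proof:** By (10), $P^{(j)}(x^n)\ge U(x^n)/A_j$ for $n\ge j$. Proposition 3 then bounds the regret by $\log(C_nA_j)$. The minimax regret is $\log S_n$, so we may take
$$\varepsilon_j=\sup_{n\ge j}\log\frac{A_j}{S_n/C_n}.$$
This tends to zero by Lemma 14 and $A_\infty>0$. ■

If the horizon is known, any choice $j=j(n)\le n$ tending to infinity, however slowly, gives minimax regret up to $o(1)$. Without the horizon the $\varepsilon$ cannot in general be removed, since no horizon-independent strategy is asymptotically minimax for the multinomial model (Watanabe & Roos, 2015).

## 7 Conclusion

The earlier guarantees for flattened ML and SNML require the estimates to stay away from the boundary, and both strategies fail without that requirement (Propositions 4 and 5). A different choice of leader removes it. On finite outcome spaces, discounting the fit and applying the same flattening formula gives regret at most $(k/2)\log n+O(1)$ on every sequence (Theorem 9). A finite initialization brings this within $\varepsilon$ of minimax (Theorem 15). For general bounded outcomes, regularization gives the same rate with a constant that depends on the comparator but not on the trajectory (Theorem 12).

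We have not optimized the dependence on $N$ and $L$ in Theorem 9, and we have given no rate for $\varepsilon_j$. Both would matter in applications to large contingency tables.
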